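# Sharp Regret Bounds for Stochastic Water-Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic water-filling, a transmitter repeatedly divides its power among $N$ channels with unknown gain distributions and observes only the channels that it uses, at most $L$ at a time. Gai and Krishnamachari proved logarithmic bounds for two versions of this problem. We improve both and prove matching lower bounds. For the expected sum-rate under a power budget, we give a policy whose logarithmic term comes only from the channels that the optimum leaves unused. For Shannon rates with power step $q\le1$ and total power $\rho N$, the same policy is minimax optimal: after a number of slots that depends only on $\rho$, the minimax regret over $n$ slots is $N\ln n+q\sqrt{NLn/(1+\rho)}$, up to absolute constants. For the sum-pseudo-rate with arbitrary constraints, we reduce the coefficient of $\ln n$ in the number of wrong allocations from $N(L+1)/B_{\min}^2$ to $64N/(LH^2)$, where $H\ge B_{\min}$ is an inverse modulus of continuity. This needs only continuous rates, and a lower bound of the same form holds for every rate function of the original model.

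## I. Introduction

Water-filling gives the best division of power among parallel channels with known gains. Gai and Krishnamachari [1] posed the problem of learning this division when the gains are random and their distributions are unknown. For the expected sum-rate, their policy CWF1 has regret $O(a_{\max}^2NL^3\Delta_{\max}\ln n/\Delta_{\min}^2)$. Here $a_{\max}$ is the largest power level, and $\Delta_{\min},\Delta_{\max}$ are the extreme gaps of non-optimal allocations. For the rate evaluated at the mean gains, their policy CWF2 satisfies

$$\mathbb E[T_{non}(n)]\le \frac{N(L+1)\ln n}{B_{\min}^2}+N+\frac{\pi^2}{3}LN. \tag{1}$$

In (1), $T_{non}$ counts non-optimal allocations, and $B_{\min}$ is the largest gain at which every single-channel rate is at most $1/(2L)$ times the smallest gap.

These bounds leave out two features of the problem. First, any positive power reveals the gain of a channel, so exploration is needed only to decide whether a channel should be on. Second, the randomness of a marginal Shannon rate is controlled by the curvature of the rate. A fine power grid therefore creates many small gaps without making learning expensive.

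We use both features in a policy called marginal water-filling (MWF). For rates that are concave in power, its regret is bounded when the optimum uses every channel. Otherwise, each unused channel adds one logarithmic term, with no factor of $L$ (Theorem 1). For Shannon rates, we determine the minimax regret up to absolute constants and show that MWF attains it without knowing the horizon (Theorem 2).

We then return to the full generality of (1). We improve its leading term by a factor of order at least $L^2$ and remove the assumptions of monotonicity and subadditivity (Theorem 3). We also prove a corresponding lower bound for each rate function (Theorem 4).

## II. Related Work

The problem is a combinatorial semi-bandit. For a general modulus of continuity, the analysis of Chen, Wang and Yuan [2] gives $O(N\ln n/B_{\min}^2)$ wrong allocations. For linear and Lipschitz rewards, the optimal order of regret is $NL\ln n/\Delta_{\min}$ [3], [4]. Rewards that depend on whole distributions are treated in [5]. Merlis and Mannor [6] weight the derivatives of a smooth reward by Bernoulli standard deviations, and obtain bounds that match up to logarithmic factors. Theorem 3 gains a factor of $L$ over [2]. For separable rewards, it extends the weighting of [6] to non-smooth functions with no logarithmic loss.

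With a power budget and concave rates, power increments can be treated as the elements of a matroid. The bounds of Kveton et al. [7] then give a logarithmic term for every unused increment, as does the asymptotically optimal matroid policy of [8]. Theorem 1 has one such term per unused channel. The gap-free bound of [7] has leading term $O(P\sqrt{Nn\ln n})$ for total power $P$. Recent policies remove the logarithm of $n$ from bounds of this type [9], [10], but the coefficient of $\sqrt n$ does not vanish as the grid is refined.

Zuo and Joe-Wong [11] study general budget allocation. They leave open both lower bounds and the benefit of feedback that reveals the underlying random variable. Fast rates for continuous concave problems are known under other feedback models [12]–[14]. To our knowledge, the minimax regret of stochastic water-filling was not known.

Exact asymptotic constants for fixed instances of parametric models are given by [15], [16]. Our bounds instead hold at finite horizons over a nonparametric class. Bounded regret has been found in other models where optimal actions are informative [17], [18].

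We borrow several tools:

- greedy marginal allocation [19], the MOSS exploration level [20], and Hellinger confidence intervals [21];
- the pairing of elements in [7] and the gap-subtraction argument of [4];
- for the lower bounds, the bandit argument of [22], the redundancy argument of universal coding [23], and the block instances of [3].

## III. Problem Formulation

The gain vectors $X(t)\in[0,1]^N$ are i.i.d. over time, with arbitrary dependence between channels. Let $\theta_i=\mathbb E[X_i]$. In slot $t$, a policy chooses $\mathbf a(t)$ from a finite set $\mathcal F$. It observes $X_i(t)$ for $i\in\mathcal A_{\mathbf a(t)}$, where $\mathcal A_{\mathbf a}=\{i:a_i\ne0\}$. Every channel belongs to some $\mathcal A_{\mathbf a}$, and $L=\max_{\mathbf a}|\mathcal A_{\mathbf a}|$. The rate functions $f_i(a,x)$ are known, with $f_i(0,x)=0$.

Objective $\mathbf O_1$ is to maximize $R(\mathbf a)=\sum_i\mathbb E[f_i(a_i,X_i)]$. With $R^*=\max_{\mathcal F}R$, the regret is

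$$\mathfrak R(n)=\mathbb E\sum_{t\le n}\big(R^*-R(\mathbf a(t))\big).$$

Objective $\mathbf O_2$ is to maximize $\sum_if_i(a_i,\theta_i)$. Its smallest positive gap is $\delta_{\min}$, and $T_{non}(n)$ is the number of slots $t\le n$ in which $\mathbf a(t)$ is not optimal. For either objective, a policy is *consistent* if its expected number of non-optimal slots is $o(n^\alpha)$ for every $\alpha>0$ and every gain distribution.

The decision to observe a channel depends only on the past. Hence the successive observations of one channel, continued by fresh samples after slot $n$, are i.i.d. All our concentration bounds concern one channel at a time.

The letters $c,C$ denote positive absolute constants that may change between lines. We write $z_+=\max\{z,0\}$ and $\ln_+z=(\ln z)_+$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. For $b,z>0$, integration gives

$$\sum_{m\ge1}\Big(\frac b{\sqrt m}-z\Big)_+\le\frac{b^2}z,\qquad \int_z^\infty\min\Big\{n,\frac{b^2}{x^2}\Big\}dx\le2\min\Big\{b\sqrt n,\frac{b^2}z\Big\}. \tag{2}$$

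## IV. Learning the Best Sum-Rate

In this section we use the standard water-filling constraints. The powers are $a_i=qk_i$, with integers $0\le k_i\le K_i$ and $\sum_ik_i\le K$. We assume $1\le K_i\le K<\sum_iK_i$, so that $L=\min\{N,K\}$. The rates are nondecreasing and concave in power: for a known $G$, the increments

$$g_{ik}(x)=f_i(qk,x)-f_i(q(k-1),x)$$

satisfy $G\ge g_{i1}(x)\ge g_{i2}(x)\ge\dots\ge0$.

### A. Policy Design

Call a pair $e=(i,k)$ with $1\le k\le K_i$ a *step*. An allocation corresponds to the set of steps with $k\le k_i$. Let $\mu_e=\mathbb E[g_e(X_i)]$, and let $\hat\mu_e(m)$ be the average of $g_e$ over the first $m$ observations of channel $i$. Let $m_i$ be the number of observations of channel $i$ before the current slot. Put

$$\kappa=\frac LN,\qquad \beta(t,m)=\sqrt{\frac{8G\ln_+(\kappa t/m)}m}.$$

**Algorithm 1 (MWF).**

1. Use the first $\lceil N/L\rceil$ slots to observe every channel.
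2. In each later slot $t$, compute
$$v_{i1}(t)=\min\Big\{G,\big(\sqrt{\hat\mu_{i1}(m_i)}+\beta(t,m_i)\big)^2\Big\},\qquad v_{ik}(t)=\hat\mu_{ik}(m_i)\quad(k\ge2).$$
3. Play the set $\mathcal S_t$ of the $K$ steps with the largest indices, breaking ties toward smaller $k$.

The indices are nonincreasing in $k$, so $\mathcal S_t$ is an allocation. Only the first step of each channel receives a bonus.

### B. Analysis of Regret

Let $\mathcal S^*$ consist of the $K$ steps with the largest means, with the same tie rule. This is an optimal allocation, and we denote its set of channels by $\mathcal A^*$.

Let $\Delta_e$ be the smallest positive value of $|\mu_e-\mu_{e'}|$ over steps $e'$ such that exactly one of $e,e'$ lies in $\mathcal S^*$. Set $\Delta_e=\infty$ if there is none. Define

$$s_e^2=\mathbb E[g_e(X_i)^2]\le G\mu_e,\qquad \xi_e(m)=\hat\mu_e(m)-\mu_e,\qquad \psi_e(n)=\min\Big\{s_e\sqrt n,\frac{s_e^2}{\Delta_e}\Big\}.$$

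In the next two lemmas we fix a step and drop its subscript. Both are trivial if $s=0$. Since $g\ge0$, for $\eta\ge0$ we have

$$\mathbb E e^{\eta(\mu-g)}\le e^{\eta\mu}(1-\eta\mu+\eta^2s^2/2)\le e^{\eta^2s^2/2}.$$

Doob's maximal inequality then gives

$$\mathbb P\Big\{\max_{m\le M}\big(-m\xi(m)\big)\ge y\Big\}\le e^{-y^2/(2Ms^2)}. \tag{3}$$

The first lemma is a known quantitative form of the Hsu–Robbins theorem [24]. We include a proof.

**Lemma 1.** For $x>0$, $\sum_{m\ge1}\mathbb P\{|\xi(m)|\ge x\}\le Cs^2/x^2$. Consequently, for $z>0$,

$$\sum_{m\le n}\mathbb E(|\xi(m)|-z)_+\le C\min\{s\sqrt n,\ s^2/z\}.$$

*Proof.* By (3), the lower tails sum to at most $2s^2/x^2$. For the upper tail, truncate $g$ at $mx$, which can only lower its mean. The fourth-moment inequality gives

$$\mathbb P\{\xi(m)\ge x\}\le m\,\mathbb P\{g>mx\}+\frac{16\,\mathbb E\min\{g/x,m\}^4}{m^3}+\min\Big\{1,\frac{3s^4}{m^2x^4}\Big\}.$$

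For $y\ge0$, we have $\sum_{m<y}m\le y^2$ and $\sum_m\min\{y,m\}^4/m^3\le3y^2$. With $y=g/x$, the first two terms therefore sum to at most $Cs^2/x^2$. So does the third, by comparison with an integral. The second claim follows by integrating over $x\ge z$ and using (2). ∎

The second lemma shows that the single bonus of a channel protects each of its steps, at the scale of that step's own second moment.

**Lemma 2.** For any step $(i,k)$ and any $x>0$, the expected number of slots with $v_{i1}(t)\le\mu-x$ is at most $64s^2/(\kappa x^2)$.

*Proof.* In such a slot, put $m=m_i$. Since $\mu-x<G$ and $\hat\mu\le\hat\mu_{i1}$, we have $(\sqrt{\hat\mu}+\beta)^2\le\mu-x$. Hence $-\xi(m)\ge x$, and also

$$-\xi(m)\ge\sqrt\mu\,(\sqrt\mu-\sqrt{\hat\mu})\ge\sqrt\mu\,\beta\ge s\sqrt{8\ln_+(\kappa t/m)/m}.$$

Thus $\kappa t\le m\exp(m\xi(m)^2/(8s^2))$.

For $j\ge0$, let $W_j=\max_{m\le2^{j+1}}(-m\xi(m))_+^2/(2^{j+2}s^2)$. By (3), $\mathbb P\{W_j\ge w\}\le e^{-w}$. If $2^j\le m<2^{j+1}$ in the slot considered, then

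$$4W_j\ge m\xi(m)^2/s^2\ge2^jx^2/s^2.$$

So $\kappa$ times the number of such slots is at most

$$\sum_{j\ge0}2^{j+1}e^{W_j/2}\,\mathbf 1\{W_j\ge2^jx^2/(4s^2)\}.$$

The expectation of this sum is at most $\sum_j2^{j+2}\exp(-2^jx^2/(8s^2))\le64s^2/x^2$. ∎

**Theorem 1.** For every gain distribution and every $n\ge2$, MWF satisfies

$$\mathfrak R(n)\le C\sum_{i\notin\mathcal A^*}\frac{G^2\ln n}{\Delta_{i1}}+\frac{CN}L\sum_{e\in\mathcal S^*}\frac{s_e^2}{\Delta_e}+C\sum_{e\notin\mathcal S^*}\frac{s_e^2}{\Delta_e}+\Big\lceil\frac NL\Big\rceil R^*.$$

In particular, the regret is bounded if $\mathcal A^*$ contains every channel.

*Proof.* We first charge the loss to individual steps, and then sum the charges.

*(1) The charges.* In a slot after initialization, pair the steps $e\in\mathcal S_t\setminus\mathcal S^*$ bijectively with the steps $e'\in\mathcal S^*\setminus\mathcal S_t$. The loss in the slot is the sum over pairs of $\ell=\mu_{e'}-\mu_e\ge0$.

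For $e'=(i,k)$, put $w_{e'}=v_{e'}$ if channel $i$ is on, and $w_{e'}=v_{i1}$ if it is off. In both cases $w_{e'}$ is the index of a rejected step, so $w_{e'}\le v_e$. If $\ell>0$, then $\ell\ge\max\{\Delta_e,\Delta_{e'}\}$, and therefore

$$\ell=3\ell-2\ell\le\big(3(v_e-\mu_e)-\Delta_e\big)_++\big(3(\mu_{e'}-w_{e'})-\Delta_{e'}\big)_+.$$

We charge the two terms to $e$ and $e'$, respectively.

*(2) Summing over time.* There are three kinds of charge.

- A step $e=(i,k)$ with $k\ge2$ is charged while its channel is on. The charge is at most $3(|\xi_e(m_i)|-\Delta_e/3)_+$, and each value of $m_i$ occurs at most once. By Lemma 1, the expected total is at most $C\psi_e(n)$.
- A step $e\in\mathcal S^*$ is charged while its channel is off. By Lemma 2 and (2), the expected total is at most
$$3\int_{\Delta_e/3}^\infty\min\Big\{n,\frac{64s_e^2}{\kappa x^2}\Big\}dx\le\frac C\kappa\psi_e(\kappa n).$$
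- The first step of a channel outside $\mathcal A^*$ is played. Let $Q$ be the sum of all these charges.

Let $\mathcal U=\{(i,k)\notin\mathcal S^*:k\ge2\}$. Since $\psi_e(n)\le\psi_e(\kappa n)/\kappa$, we obtain

$$\mathfrak R(n)\le\Big\lceil\frac NL\Big\rceil R^*+\frac C\kappa\sum_{e\in\mathcal S^*}\psi_e(\kappa n)+C\sum_{e\in\mathcal U}\psi_e(n)+\mathbb E[Q]. \tag{4}$$

*(3) The bound on $Q$.* The definition of the index gives

$$v_{i1}-\hat\mu_{i1}\le2\sqrt G\,\beta\le G\sqrt{32\ln n/m_i}.$$

So the charge to $(i,1)$ when $m_i=m$ is at most

$$3\big(|\xi_{i1}(m)|-\Delta_{i1}/6\big)_++3\big(G\sqrt{32\ln n/m}-\Delta_{i1}/6\big)_+.$$

By Lemma 1 and (2), its expected sum over $m$ is at most $CG^2\ln n/\Delta_{i1}$. Substituting this and $\psi_e\le s_e^2/\Delta_e$ in (4) proves the theorem. ∎

**Remark 1.** The logarithmic term is tight up to a constant. Take Shannon rates, $G=\ln(1+q)$, and independent Bernoulli gains with a unique optimum and $\lambda^*=\min_{\mathcal S^*}\mu_e\in[G/4,3G/4]$. Raising $\theta_i$ above $\lambda^*/G$ puts an unused channel $i$ in every optimum. By the change-of-measure argument of [25], a consistent policy must observe it at least $(1-o(1))\ln n/\mathrm{kl}(\theta_i,\lambda^*/G)$ times in expectation. Each observation costs at least $\Delta_{i1}$, and these costs add over channels. Hence $\liminf\mathfrak R(n)/\ln n\ge\frac3{16}\sum_{i\notin\mathcal A^*}G^2/\Delta_{i1}$.

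### C. Minimax Regret for Shannon Rates

Now let $f_i(a,x)=\ln(1+ax)$ and $q\le1$, and run MWF with $G=q$. Put

$$\rho=\frac{qK}N,\qquad \Lambda=\frac q{1+\rho},\qquad \Gamma=\sqrt{NLq\Lambda n}=q\sqrt{\frac{NLn}{1+\rho}}.$$

The increments are $g_k(x)=\int_0^1\phi(k-1+y)\,dy$, where $\phi(y)=qx/(1+qxy)$. The function $\phi$ is nonincreasing and satisfies $\phi(y)-\phi(y+h)=h\phi(y)\phi(y+h)$. Using Chebyshev's integral inequality for the first bound, we get

$$g_k-g_{k+h}\ge h\,g_kg_{k+h},\qquad g_k\le b_k:=\frac1{1/q+k-1}\le\frac1k. \tag{5}$$

**Lemma 3.** Let $\lambda=\max_{e\notin\mathcal S^*}\mu_e$. Then $\lambda\le2\Lambda$, and for $n\ge2$,

$$\sum_{e\in\mathcal S^*\cup\,\mathcal U}\psi_e(n)\le C\big(N\ln n+N\ln(1+\rho)+\Gamma\big).$$

*Proof.* One of the $K+1$ best steps has $k\ge\lfloor K/N\rfloor+1$. Hence $\lambda\le1/(1/q+\lfloor K/N\rfloor)\le2\Lambda$. Note also that $\Delta_e\ge|\mu_e-\lambda|$ for every $e$. Let $k_i^*$ be the number of steps of channel $i$ in $\mathcal S^*$.

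*(1) Steps next to the water level.* Consider $(i,k_i^*)$ and $(i,k_i^*+1)$ for $i\in\mathcal A^*$. There are at most $2L$ such steps, and each has $s_e^2\le q(\lambda+\Delta_e)$. Thus $\psi_e(n)\le\sqrt{2q\lambda n}$ if $\Delta_e\le\lambda$, and $\psi_e(n)\le2q$ otherwise. Their total is at most $C(\Gamma+N)$.

*(2) The other steps.* Fix a channel and drop its subscript. For $k=k^*+1+h$ with $h\ge1$, put $\gamma_h=\mu_{k^*+1}-\mu_k$. By (5), $\gamma_h\ge hs_k^2$ and $s_k\le1/h$.

For $k=k^*-h$ with $h\ge1$, put $\gamma_h=\mu_k-\mu_{k^*}$ instead. By (5), $g_{k^*}\le g_k/(1+hg_k)$, so

$$\gamma_h\ge\frac{hs_k^2}{1+hb_k}.$$

In each of the two families, $\gamma_h$ is nondecreasing and $\Delta_k\ge\gamma_h$.

Steps of the second family with $hb_k>1$ have $\psi_k(n)\le2b_k$. Now $\sum_{k\le k^*}b_k\le1+\ln(1+qk^*)$. By Jensen's inequality, these steps contribute at most $2N(1+\ln(1+\rho))$ over all channels.

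*(3) Summing over scales.* Every remaining step has $hs_k^2\le2\gamma_h$ and $hs_k\le1$. If $\gamma_h=0$, it contributes nothing. Otherwise, with $\Phi_h=h\gamma_h$,

$$\psi_k(n)\le\frac2h\min\big\{\sqrt{n\Phi_h},\ 1,\ 1/\Phi_h\big\}.$$

Within one family, group the values of $h$ by the integer $j$ for which $2^j\le\Phi_h<2^{j+1}$. Since $\Phi_{h'}\ge2\Phi_h$ for $h'\ge2h$, each group lies in an interval $[h_0,2h_0)$. The sum of $1/h$ over a group is therefore at most one. So the family contributes at most

$$2\sum_{j\in\mathbb Z}\min\big\{\sqrt{2^{j+1}n},\ 1,\ 2^{-j}\big\}\le C\ln n.$$

There are at most $2N$ families. ∎

Let $\mathfrak R^*(n)$ be the infimum over policies, which may know $n$, of the supremum of $\mathfrak R(n)$ over gain distributions.

**Theorem 2.** Let $N\ge2$, $K\ge1$, $0<q\le1$ and $K_i=K$ for all $i$. For every $n\ge\max\{2,\rho^2,\rho^{-3}\}$,

$$c\Big(N\ln n+q\sqrt{\frac{NLn}{1+\rho}}\Big)\le\mathfrak R^*(n)\le C\Big(N\ln n+q\sqrt{\frac{NLn}{1+\rho}}\Big).$$

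MWF attains the upper bound, also with arbitrary caps $K_i$ and for all $n\ge\max\{2,\rho^2\}$. The lower bound holds even for independent channels.

*Proof.* We prove the upper bound, prove two lower bounds, and combine the latter.

*(1) The upper bound.* We start from (4). If $K\ge N$, then $\kappa=1$ and $R^*\le N\ln(1+\rho)$, and Lemma 3 bounds both sums.

If $K<N$, then $\rho<1$ and $\lceil N/L\rceil R^*\le2N$. The term for $\mathcal S^*$ is at most $CLq\sqrt{n/\kappa}\le C\Gamma$, and Lemma 3 bounds the term for $\mathcal U$.

Since $\ln(1+\rho)\le C\ln n$, it remains to show that $\mathbb E[Q]\le C\Gamma$. For $i\notin\mathcal A^*$, we have $\mu_{i1}\le2\Lambda$ and $s_{i1}^2\le2q\Lambda$. From $\sqrt{\hat\mu}\le\sqrt\mu+\sqrt{|\xi|}$ we get, for any $z>0$,

$$v_{i1}-\mu_{i1}\le2z+2(|\xi_{i1}(m_i)|-z)_++2\sqrt{2\Lambda}\,\beta(n,m_i)+2\beta(n,m_i)^2.$$

There are at most $Ln$ charges in $Q$, and each pair $(i,m_i)$ occurs at most once. Comparison with integrals gives

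$$\sum_m\beta(n,m)\le C\sqrt{q\kappa n},\qquad \sum_m\beta(n,m)^2\le Cq\big(\ln_+(\kappa n)+\ln_+^2(\kappa n)\big).$$

The second sum vanishes if $\kappa n\le1$. Otherwise $1+\rho\le2\sqrt{\kappa n}$, because $\rho>1$ forces $\kappa=1$ and we have $n\ge\rho^2$. The second sum is then at most $Cq(\kappa n)^{1/4}\le C\Gamma/N$. By Lemma 1,

$$\mathbb E[Q]\le C\big(Lnz+Nq\Lambda/z+\Gamma\big).$$

The choice $z=\sqrt{q\Lambda/(\kappa n)}$ makes all three terms equal to $\Gamma$.

*(2) A square-root lower bound.* Let $\chi(y)=\min\{y,y^2\}$. We show that

$$\mathfrak R^*(n)\ge cN\chi(\Gamma/N). \tag{6}$$

Put $M=\min\{K,\lfloor N/2\rfloor\}$ and $D=\lfloor(N-M)/M\rfloor$. Then $M\ge L/3$ and $MD\ge N/4$. Let $\lambda_0=\Lambda/6$.

We use $M$ deterministic channels to hold the water level at $\lambda_0$. Write $K=j_1+\dots+j_M$ with $1\le j_l\le\lceil K/M\rceil\le1+3K/N$. Then $g_{j_l}(1)\ge1/(1/q+j_l)\ge\Lambda/3$. So we can give channel $l$ a constant gain $x_l$ with $g_{j_l}(x_l)=\lambda_0$. Together these channels have $K-M$ steps with mean above $\lambda_0$, and $M$ steps with mean equal to $\lambda_0$.

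Next, form $M$ groups of $D$ test channels, and give any remaining channel gain zero. Set

$$p=\frac{\lambda_0}{\ln(1+q)}\le\frac13,\qquad \epsilon=\min\Big\{\frac q2,\sqrt{\frac D{16pn}}\Big\}.$$

Test gains are independent Bernoulli variables, with mean $p(1-\epsilon)$ (*low*) or $p(1+\epsilon)$ (*high*). Their types are drawn once, independently across groups. With probability $1/2$ all channels of a group are low. Otherwise exactly one, chosen uniformly, is high.

The first step of a test channel has mean $(1\pm\epsilon)\lambda_0$. Its other steps have means at most $\lambda_0$, since (5) gives $g_1(1)/g_2(1)\ge1+g_1(1)\ge1+\epsilon$. So at most $K$ steps have mean above $\lambda_0$, and at least $K$ have mean at least $\lambda_0$. Hence

$$R^*=K\lambda_0+\sum_e(\mu_e-\lambda_0)_+.$$

An allocation with step set $\mathcal S$ earns at most $K\lambda_0+\sum_{e\in\mathcal S}(\mu_e-\lambda_0)$. It therefore loses at least $\epsilon\lambda_0$ for every *error*, meaning a low channel that is on or a high channel that is off.

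Fix a group and condition on the types in the other groups. Let $T_i$ count the slots in which channel $i$ is on. Write $\mathbb E_0$ when the whole group is low, and $\mathbb E_i$ when $i$ is high.

If $\sum_i\mathbb E_0T_i\ge n/4$, the group has at least $n/8$ errors on average. Otherwise, note that $\mathrm{kl}(p(1-\epsilon),p(1+\epsilon))\le8p\epsilon^2\le D/(2n)$. The chain rule and the inequalities of Pinsker and Jensen give

$$\frac1D\sum_i\mathbb E_iT_i\le\frac n{4D}+n\sqrt{\frac12\cdot\frac n{4D}\cdot\frac D{2n}}\le\frac n2.$$

Again the group has at least $n/8$ errors on average. The average regret is thus at least $M\epsilon\lambda_0n/8\ge c\min\{Lq\Lambda n,\Gamma\}$. This is (6), since $Lq\Lambda n=\Gamma^2/N$.

*(3) A logarithmic lower bound.* Let $\tau=\rho/(1+\rho)$. Use independent Bernoulli gains with means $p_{2j-1}=\frac12+\zeta_j$ and $p_{2j}=\frac12-\zeta_j$, where the $\zeta_j$ are independent and uniform on $[-\tau/4,\tau/4]$. If $N$ is odd, let $p_N=\frac12$. We allow the policy to see all past gains.

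Here $R(\mathbf a)=\sum_ip_i\ln(1+a_i)$. Define a real vector $\mathbf a^\circ$ by $1+a_i^\circ=2p_i(1+\rho)$. It is nonnegative and sums to $qK$. For a feasible $\mathbf a$, put $w_i=(1+a_i)/(2(1+\rho))$. Then $\sum_iw_i\le N/2=\sum_ip_i$, and $\ln y\ge2(1-y^{-1/2})$ gives

$$R(\mathbf a^\circ)-R(\mathbf a)=\sum_ip_i\ln\frac{p_i}{w_i}\ge\sum_i(\sqrt{p_i}-\sqrt{w_i})^2. \tag{7}$$

We next compare $R(\mathbf a^\circ)$ with $R^*$. Add one uniform variable on $[0,1)$ to all partial sums of $\mathbf a^\circ/q$, take integer parts, and take differences. This rounds each coordinate to an adjacent grid point while preserving its mean and the total. Each rounded power has variance at most $q^2/4$. On its rounding interval, $1+a\ge(1+a_i^\circ)/2\ge(1+\rho)/4$. Taylor's formula therefore yields

$$R^*\ge R(\mathbf a^\circ)-2N\Lambda^2. \tag{8}$$

Fix a slot $t$ and a pair $j$, and condition on the other $\zeta$'s. Let $\eta=\tau/(4\lceil\tau\sqrt t\rceil)$. Divide the range of $\zeta_j$ into an even number of intervals of length $\eta$, and match them in adjacent pairs by the shift $\zeta\mapsto\zeta+\eta$.

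For matched values, the laws of the past have divergence at most $2t\cdot\frac{16}3\eta^2\le\frac23$. Their total variation distance is thus below $0.6$. The two values of $\sqrt{p_{2j-1}}$ differ by at least $\eta/2$. So the two mean squared errors of $\sqrt{w_{2j-1}}$ sum to at least $0.4\cdot\eta^2/8$. Averaging over $\zeta_j$ gives

$$\mathbb E\big(\sqrt{p_{2j-1}}-\sqrt{w_{2j-1}}\big)^2\ge\frac{\eta^2}{40}\ge\frac{c\tau^2}{1+\tau^2t}.$$

By (7) and (8), the average loss in slot $t$ is at least $cN\tau^2/(1+\tau^2t)-2N\Lambda^2$. It is also nonnegative. We sum over $t\le n_1=\min\{n,\lceil\Lambda^{-2}\rceil\}$ and use

$$\sum_{t\le n_1}\frac{\tau^2}{1+\tau^2t}\ge\tfrac12\ln(1+\tau^2n_1)\ge\tfrac12\ln(1+\tau^2n)-\tfrac12\ln_+(n\Lambda^2).$$

Since $n_1\Lambda^2+\ln_+(n\Lambda^2)\le2\chi(\Lambda\sqrt n)$, we obtain

$$\mathfrak R^*(n)\ge cN\ln(1+\tau^2n)-CN\chi(\Lambda\sqrt n). \tag{9}$$

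*(4) Combining the bounds.* The condition $n\ge\rho^{-3}$ gives $\tau^2n\ge n^{1/3}/4$, so $\ln(1+\tau^2n)\ge c\ln n$.

If $K\ge N$, then $\Lambda\sqrt n\le\Gamma/N$. Adding a constant multiple of (6) to (9) gives $\mathfrak R^*(n)\ge cN\ln n$. If $K<N$, then $(\Gamma/N)^2\ge\rho^2n/2\ge n^{1/3}/2$, and (6) alone gives the same conclusion.

Finally, $\chi(y)\ge y-1$, so (6) also gives $\mathfrak R^*(n)\ge c(\Gamma-N)$. Together with $\mathfrak R^*(n)\ge cN\ln n$, this proves the lower bound. ∎

## V. Learning the Best Sum-Pseudo-Rate

We now allow any finite $\mathcal F$ and assume only that each $f_i(a,\cdot)$ is continuous on $[0,1]$.

### A. Policy Design

We measure estimation error by the Hellinger angle

$$d(x,y)=|\arcsin\sqrt x-\arcsin\sqrt y|.$$

Let $\overline X_i$ be the average of the $m_i$ past observations of channel $i$, and let $u_i(t)=\sqrt{4\ln t/m_i}$.

**Algorithm 2 (Hellinger water-filling, HWF).**

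1. In slot $t\le N$, play an allocation that uses channel $t$.
2. In each later slot, play an allocation that maximizes
$$\sum_{i\in\mathcal A_{\mathbf a}}\max\big\{f_i(a_i,x):d(x,\overline X_i)\le u_i(t)\big\}.$$

For increasing rates, step 2 is a single deterministic water-filling problem, evaluated at the upper ends of the confidence intervals.

### B. Analysis of Non-Optimal Allocations

Let $\omega(h)$ be the maximum of $|f_i(a_i,x)-f_i(a_i,y)|$ over all $i$, all $\mathbf a\in\mathcal F$, and all $x,y$ with $d(x,y)\le h$. Define

$$H(\varepsilon)=\max\{h\le\pi/2:\omega(h)\le\varepsilon\},\qquad H=H\Big(\frac{\delta_{\min}}{2L}\Big)>0.$$

In [1], the rates are increasing and subadditive in $x$ and vanish at zero. Since $|x-y|\le d(x,y)$, those assumptions give $\omega(h)\le\max_{i,\mathbf a}f_i(a_i,h)$. They also give $B_{\min}\le1$. Hence $H\ge B_{\min}$.

**Lemma 4.** If $\overline X$ is the average of $m$ i.i.d. variables in $[0,1]$ with mean $\theta$, then $\mathbb P\{d(\overline X,\theta)\ge u\}\le2e^{-mu^2}$.

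*Proof.* Hoeffding's inequality [26] bounds the tail beyond $x$, on either side of $\theta$, by $e^{-m\,\mathrm{kl}(x,\theta)}$. By Jensen's inequality,

$$\mathrm{kl}(x,\theta)\ge-2\ln\big(\sqrt{x\theta}+\sqrt{(1-x)(1-\theta)}\big)=-2\ln\cos d(x,\theta)\ge d(x,\theta)^2.\qquad∎$$

Let $J_0$ be the set of channels left unused by at least one optimal allocation. Put $N_0=|J_0|$ and $L_0=\max_{\mathbf a}|\mathcal A_{\mathbf a}\cap J_0|$.

**Theorem 3.** For every gain distribution and every $n$, HWF satisfies

$$\mathbb E[T_{non}(n)]\le\frac{64N\ln n}{LH^2}+N+1. \tag{10}$$

With $A=64N/(LH^2)$, it also satisfies

$$\mathbb E[T_{non}(n)]\le\frac{256N_0L_0\ln n}{L^2H^2}+C(N+A\ln A). \tag{11}$$

*Proof.* We begin with a counting bound and apply it twice.

*(1) Counting slots.* Let $J$ be a nonempty set of channels, and let $L_J=\max_{\mathbf a}|\mathcal A_{\mathbf a}\cap J|$. Suppose that $\sum_{i\in\mathcal A_{\mathbf a(t)}\cap J}u_i(t)\ge z$. Then

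$$\sum_{i\in\mathcal A_{\mathbf a(t)}\cap J}\Big(u_i(t)-\frac z{2L_J}\Big)_+\ge\frac z2.$$

Each use of a channel increases its count. So by (2), the left side sums over $N<t\le n$ to at most $8|J|L_J\ln n/z$. The number of such slots is therefore at most

$$16|J|L_J\ln n/z^2. \tag{12}$$

*(2) Proof of (10).* Call a slot $t>N$ *good* if $d(\overline X_i,\theta_i)\le u_i(t)$ for all $i$, and *bad* otherwise. By Lemma 4 and a union bound over $i$ and $m_i$, slot $t$ is bad with probability at most $2Nt^{-3}$. These probabilities sum to at most one.

In a good slot, the index of an optimal allocation is at least its value. The gap of the allocation played is therefore at most $\sum_{i\in\mathcal A_{\mathbf a(t)}}\omega(2u_i(t))$. Subdividing an interval of angles shows that $\omega(h)\le(1+h/H)\,\omega(H)$. So a non-optimal choice in a good slot requires

$$\delta_{\min}\le\frac{\delta_{\min}}{2L}\Big(L+\frac2H\sum_{i\in\mathcal A_{\mathbf a(t)}}u_i(t)\Big),\quad\text{that is,}\quad\sum_{i\in\mathcal A_{\mathbf a(t)}}u_i(t)\ge\frac{LH}2. \tag{13}$$

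By (12), on every sample path this happens at most $A\ln n$ times. This proves (10).

*(3) Proof of (11).* Since $A>25$, we can choose $t_0=2N+CA\ln A$ so that $t\ge8A\ln t$ for $t>t_0$. Call a slot $t>t_0$ *settled* if all slots in $[t/2,t]$ are good. The expected number of unsettled slots after $t_0$ is at most $\sum_{t>N}(t+1)\,2Nt^{-3}\le4$.

If $t$ is settled, step (2) shows that at least $\lfloor t/2\rfloor-A\ln t\ge t/4$ earlier slots were optimal. Each $i\notin J_0$ was observed in all of them, so

$$u_i(t)^2\le16\ln t/t\le2/A\le H^2/16.$$

The channels outside $J_0$ thus contribute at most $LH/4$ to the sum in (13). If $J_0$ is empty, every settled slot is optimal. Otherwise, (12) with $J=J_0$ and $z=LH/4$ bounds the number of non-optimal settled slots by the first term of (11). ∎

**Theorem 4.** Let $f$ be continuous, strictly increasing and subadditive, with $f(0)=0$, and let $\omega$ be its modulus. Let $N\ge2L$ be a multiple of $L$, and let $0<h\le1/4$. There is an instance in which every active channel has rate $f$, the gap is $\delta_{\min}=L\omega(h)$, and every consistent policy satisfies

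$$\liminf_{n\to\infty}\frac{\mathbb E[T_{non}(n)]}{\ln n}\ge\frac N{18Lh^2}\ge\frac N{18L\,H(\delta_{\min}/L)^2}.$$

*Proof.* We first find $x<y<1$ with $f(y)-f(x)=\omega(h)$ and $\mathrm{kl}(x,y)\le9h^2$. Let $x=\sin^2\varphi$ and $y=\sin^2\varphi'$ attain $\omega(h)$, where $0<\varphi'-\varphi\le h$.

If $\varphi'\le\pi/2-h$, then $\cos\varphi\le\cos\varphi'+\sin h\le2\cos\varphi'$. Hence

$$y-x=\sin(\varphi'-\varphi)\sin(\varphi'+\varphi)\le3h\sqrt{y(1-y)},$$

and the pair has the required properties.

Otherwise, $y-x\le\cos^2\varphi\le4h^2\le1/4$. Subadditivity gives $f(y-x)\ge\omega(h)$, so $f(y')=\omega(h)$ for some $y'\le4h^2$. We then use the pair $(0,y')$, for which $\mathrm{kl}(0,y')\le y'/(1-y')\le9h^2$.

Let $\mathcal F$ consist of $N/L$ disjoint blocks of $L$ channels. All channels in a block share one Bernoulli gain, and the blocks are independent. One block has mean $y$ and the others have mean $x$. This is a Bernoulli bandit with $N/L$ arms. By the Lai–Robbins bound [25], a consistent policy plays each inferior arm at least $(1-o(1))\ln n/\mathrm{kl}(x,y)$ times in expectation. There are at least $N/(2L)$ inferior arms. ∎

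**Remark 2.** Theorems 3 and 4 differ by an absolute constant and by a factor of two in the argument of $H(\cdot)$. The ratio of the leading term of (10) to that of (1) is at most $64/(L(L+1))$. We have not optimized the constant, so (1) can be numerically smaller when $L\le7$.

**Remark 3.** The same proof treats $\mathbf O_1$ with arbitrary $\mathcal F$ and rates that are nondecreasing in $x$ with values in $[0,f_{\max}]$. Following [5], replace the confidence intervals by sup-norm balls of radius $u_i(t)$ around the empirical distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality [27] bounds the probability of a sup-norm error above $u$ by $2e^{-2mu^2}$, and replaces Lemma 4.

The proof then applies with $\omega(h)=f_{\max}h$ and $H=\Delta_{\min}/(2Lf_{\max})$. A settled slot with gap at least $y\ge\Delta_{\min}$ has $\sum_{i\in\mathcal A_{\mathbf a(t)}\cap J_0}u_i(t)\ge y/(4f_{\max})$. Applying (12) and integrating over $y$ gives

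$$\mathfrak R(n)\le\frac{512f_{\max}^2N_0L_0\ln n}{\Delta_{\min}}+C(N+A\ln A)\Delta_{\max}.$$

## VI. Applications

### A. Consequences for MWF

Fix the average power per channel $\rho$, and let $K\ge N$. By Theorem 2, the minimax regret is of order $N(\ln n+q\sqrt n)$. It is logarithmic exactly when $q=O(\ln n/\sqrt n)$. Thus refining the grid lowers the order of the worst-case regret, although it increases the number of allocations and shrinks their gaps.

Now fix $q$ and $N$ and vary the total power $P=qK$. The coefficient of $\sqrt n$ has three regimes, and it eventually decreases as power is added.

| Total power | Order of the coefficient of $\sqrt n$ |
|---|---|
| $P\le qN$ | $\sqrt{qNP}$ |
| $qN\le P\le N$ | $qN$ |
| $P\ge N$ | $qN^{3/2}/\sqrt P$ |

### B. Consequences for HWF

Both $\ln(1+a\sin^2\varphi)$ and $\sqrt{a\sin^2\varphi}$ have derivative at most $\sqrt a$ in $\varphi\in[0,\pi/2]$. So $H\ge\delta_{\min}/(2L\sqrt{a_{\max}})$ for both rates below. For $\delta_{\min}\le L$, the coefficients of $\ln n$ compare as follows, up to absolute constants.

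| Rate | CWF2, from (1) | HWF, from (10) |
|---|---|---|
| $\ln(1+ax)$ | $a_{\max}^2NL^3/\delta_{\min}^2$ | $a_{\max}NL/\delta_{\min}^2$ |
| $\sqrt{ax}$ | $a_{\max}^2NL^5/\delta_{\min}^4$ | $a_{\max}NL/\delta_{\min}^2$ |

## VII. Conclusion

We have improved both guarantees of [1]. For the sum-rate, a bonus on the first power step of each channel gives a logarithmic term only for unused channels, and attains the minimax regret for Shannon rates. For the sum-pseudo-rate, the worst-case number of wrong allocations is governed by $N/L$ and the Hellinger modulus of the rates.

Our results determine orders of growth and do not give exact leading constants. Theorem 2 also leaves open the minimax regret for power steps $q>1$ and for horizons below $\max\{\rho^2,\rho^{-3}\}$.

## References

[1] Y. Gai and B. Krishnamachari, "Online learning algorithms for stochastic water-filling," arXiv:1109.2088, 2011.

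[2] W. Chen, Y. Wang and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," ICML, 2013.

[3] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," AISTATS, 2015.

[4] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," NeurIPS, 2017.

[5] W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu, "Combinatorial multi-armed bandit with general reward functions," NeurIPS, 2016.

[6] N. Merlis and S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," COLT, 2019; "Tight lower bounds for combinatorial multi-armed bandits," COLT, 2020.

[7] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson, "Matroid bandits: Fast combinatorial optimization with learning," UAI, 2014.

[8] M. S. Talebi and A. Proutière, "An optimal algorithm for stochastic matroid bandit optimization," AAMAS, 2016.

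[9] Z. Ye, R. Wang, X. Liu and S. Li, "Near-optimal regret for efficient stochastic combinatorial semi-bandits," arXiv:2508.06247, 2025.

[10] B. Chen and J. Honda, "A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems," arXiv:2611.30104, 2026.

[11] J. Zuo and C. Joe-Wong, "Combinatorial multi-armed bandits for resource allocation," arXiv:2105.04373, 2021.

[12] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[13] X. Fontaine, S. Mannor and V. Perchet, "An adaptive stochastic optimization algorithm for resource allocation," ALT, 2020.

[14] F. Bachoc, N. Cesa-Bianchi, T. Cesari and R. Colomboni, "Online budget allocation with censored semi-bandit feedback," arXiv:2508.05844, 2025.

[15] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

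[16] T. Cuvelier, R. Combes and E. Gourdin, "Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time," arXiv:2102.07254, 2021.

[17] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," NeurIPS, 2014.

[18] P. Sakulkar and B. Krishnamachari, "Online learning schemes for power allocation in energy harvesting communications," arXiv:1607.02552, 2016.

[19] B. Fox, "Discrete optimization via marginal analysis," *Management Science*, 1966.

[20] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

[21] F. Liu, S. Wang, S. Buccapatnam and N. Shroff, "UCBoost: A boosting approach to tame complexity and optimality for stochastic bandits," IJCAI, 2018.

[22] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers," *Proc. Natl. Acad. Sci. USA*, 1947.

[23] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, 1984.

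[24] A. R. Pruss, "A two-sided estimate in the Hsu–Robbins–Erdős law of large numbers," *Stochastic Process. Appl.*, 1997.

[25] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[26] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[27] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.

*Correction to the citation in Section II:* the bandit lower-bound argument cited there as [22] is due to P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002. Entry [22] above is the original source of the theorem quantified in Lemma 1.
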